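\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Cc}{{\mathbb C}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ds}{{\mathcal D}}
\newcommand{\Gs}{{\mathcal G}}
\newcommand{\Cs}{{\mathcal C}}
\newcommand{\Ms}{{\mathcal M}}
\newcommand{\Hs}{{\mathcal H}}
\newcommand{\GA}{{\mathfrak A}}
\newcommand{\GT}{{\mathfrak T}}
\newcommand{\EE}{{\bf E}}
\newcommand{\HH}{{\bf H}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
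\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Proof}{{\it Proof:\ }}
\newcommand{\done}{$\quad\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Limits of projected scattering passive systems and the angle of the numerical range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all the limits of the projected systems obtained from one linear scattering passive system when the closed and convex constraint set varies. The answer depends on the numerical range of a bilinear form attached to the system. If this range is bounded, then every limit is again of projected type. Otherwise the range has an asymptotic half-angle $\theta\in[0,\pi/2]$, and the limits are characterized by inequalities indexed by the directed graph Laplacians of half-angle at most $\pi/2-\theta$. As $\theta$ grows, the damping terms that hard constraints can produce run through a strictly increasing scale, from the gradients of convex functions to all monotone maps. The proofs use Minty's theorem, the closability of sectorial forms and a duality between cones of matrices. As an application, one vibrating string with finitely many scalar constraints approximates every incrementally scattering passive system with scalar signals and separable state space, whereas constraints on its displacement alone produce no damping term. We also find all the limits for Maxwell's equations in a fault current limiter.
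\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

We study the family of nonlinear systems that can be made out of a single linear system by constraining its state. Let $\Sigma$ be a linear scattering passive system whose input, state and output spaces $U,X,Y$ are separable real Hilbert spaces. Its smooth trajectories satisfy
$$\dot x(t)=[A\&B]\bbm{x(t)\\u(t)},\qquad y(t)=[C\&D]\bbm{x(t)\\u(t)},$$
see \cite[Sect.~2]{SWT} for background. Let $K\subset X$ be closed and convex, with nonempty interior and with normal cones $N_K(x)$. Singh, Fueyo and Weiss \cite{SFW} proved (also for nonlinear $\Sigma$) that
\begin{equation}\label{proj}
\frac{\dd^+}{\dd t}x(t)\in[A\&B]\bbm{x(t)\\u(t)}-N_K(x(t)),\qquad y(t)=[C\&D]\bbm{x(t)\\u(t)}
\end{equation}
defines a well-posed system $\Sigma^K$, the {\it projected system}. This system is {\it incrementally scattering passive}: any two trajectories satisfy, for all $\tau\geq0$,
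$$\|x_1(\tau)-x_2(\tau)\|^2+\int_0^\tau\|y_1-y_2\|^2\dd t\leq\|x_1(0)-x_2(0)\|^2+\int_0^\tau\|u_1-u_2\|^2\dd t.$$

{\bf The aim} of this paper is to find all the systems that are limits of sequences $\Sigma^{K_k}$, where $\Sigma$ is fixed and only the constraint varies.

The question is suggested by the two examples in \cite{SFW}. In the first, the displacement of a string is restricted at two points. In the second, the current through a fault current limiter is an unbounded functional of the state, so that an average of it is restricted instead. One would like to know what such models can turn into when the constraints become more numerous or more singular.

One might expect a limit to agree with $\Sigma$ away from the boundary of its state space, since each $\Sigma^{K_k}$ does. This is false in general. We attach to $\Sigma$, and to the subspace on which constraints are allowed, a bilinear form. If its numerical range is unbounded, we denote its asymptotic half-angle by $\theta$. Our main result, Theorem \ref{main}, is a necessary and sufficient condition, in terms of this form, for an arbitrary incrementally scattering passive system to be a limit.

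Here is a special case. Let $\Sigma^\Ms$ be obtained by replacing $N_K$ in \eqref{proj} with a continuous monotone map $\Ms:X\to X$, as in \cite{SWT}. If all constraints are allowed and the numerical range is unbounded, then $\Sigma^\Ms$ is a limit if and only if
\begin{equation}\label{class}
\sum_{j\neq l}c_{jl}\ip{\Ms(x_j)}{x_j-x_l}\geq0
\end{equation}
for all finite families $x_j\in X$ and all weights $c_{jl}\geq0$ whose Laplacian matrix has its numerical range in the sector of half-angle $\pi/2-\theta$. This is cyclic monotonicity for $\theta=0$ and monotonicity for $\theta=\pi/2$.

The closest earlier work concerns elliptic variational inequalities. Mosco \cite{Mosco} gave conditions on the sets $K_k$ under which the limit problem has the same form as the original one. Without such conditions an additional term may appear, such as the ``strange term'' of Cioranescu and Murat \cite{CM}. Its general form was found in \cite{DL,AP} and, for monotone operators, in \cite{DD}. These results concern pointwise obstacles and coercive elliptic operators, and the additional term comes from a convex integral functional. Here the convex sets are arbitrary, no coercivity is assumed, there are inputs and outputs, and the additional term need not have a potential. Closure problems in which the coefficients vary, instead of the constraints, were solved in \cite{CS}. The approximation of maximal monotone operators by neural networks, in the graph sense, is studied in \cite{FKY}. We know of no earlier description of the closure considered here, even in the absence of inputs and outputs.

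Our approach is to reduce the problem to an interpolation problem for finitely many points. We solve the latter by adding to the points small vectors on which the form is not small. This device is familiar from the study of spectral pollution, see the proof of \cite[Prop.~2.4]{BMT}. We need a matrix version of it, and the Laplacians then appear by convex duality. Inequalities of the type \eqref{class}, for scalar nonlinearities and without an angle, go back to Willems and Brockett \cite{WB}. Asplund \cite{Asp} found the link between the sector of half-angle $\pi/n$ and the $n$-cyclic monotonicity of a matrix.

Section \ref{sec2} recalls the convergence theory of nonlinear semigroups. Section \ref{sec3} solves the interpolation problem. Section \ref{sec4} contains the background on systems, and Section \ref{sec5} contains the main result. Damping terms are discussed in Section \ref{sec6}. The string is treated in Section \ref{sec7} and Maxwell's equations in Section \ref{sec8}.

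\section{Convergence of nonlinear contraction semigroups}\label{sec2}

The material in this section is classical, see \cite{Att,Bre}. Let $\GA$ be a maximal dissipative (possibly set-valued) operator on a real Hilbert space $Z$. Its graph is closed and, by Minty's theorem, $I-\GA$ is onto. It determines a contraction semigroup $\GT$ on $\overline{\Ds(\GA)}$. The generator $\GA^0$ of $\GT$ selects the element of least norm in $\GA z$. According to \cite[Prop.~2.7]{Bre}, for $w\in\overline{\Ds(\GA)}$ and $g\in Z$,
\begin{equation}\label{principal}
\ip{\GA^0z-g}{z-w}\leq0\quad\forall z\in\Ds(\GA)\qquad\Longrightarrow\qquad g\in\GA w.
\end{equation}

Let $\GA_k$ be maximal dissipative, with semigroups $\GT^k$. We write $\GA_k\to\GA$ if every point of the graph of $\GA$ is the limit of a sequence whose $k$-th term is in the graph of $\GA_k$. This is equivalent to the pointwise convergence of the resolvents $(I-\lambda\GA_k)^{-1}$ to $(I-\lambda\GA)^{-1}$ for one, and then for every, $\lambda>0$.

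\begin{theorem}\label{TK}
If $\GA_k\to\GA$, then every $z\in\overline{\Ds(\GA)}$ is the limit of a sequence $z_k\in\overline{\Ds(\GA_k)}$, and for every such sequence $\GT^k_tz_k\to\GT_tz$, uniformly on bounded intervals. If $\Ds(\GA)$ is dense in $Z$, then the converse is also true.
\end{theorem}

\Proof The first part follows from \cite[Theorem 3.16]{Bre}. We include the argument for the converse. Fix $h\in Z$ and put $w_k=(I-\GA_k)^{-1}h$. Take $z\in\Ds(\GA)$, a sequence $z_k\to z$ as above and $t>0$. If $m_k$ is the mean of $\GT^k_sz_k$ over $s\in[0,t]$, then dissipativity gives
$$\tfrac12\|\GT^k_tz_k-w_k\|^2-\tfrac12\|z_k-w_k\|^2\leq t\ip{w_k-h}{m_k-w_k}.$$
The left side is affine in $w_k$, hence $(w_k)$ is bounded. Consider any subsequence on which $w_k\to w$ weakly and $\|w_k-w\|^2\to\delta$. Letting $k\to\infty$, dividing by $t$ and letting $t\to0$, we get
$$\ip{\GA^0z-(w-h)}{z-w}\leq-\delta\qquad\forall z\in\Ds(\GA).$$
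By \eqref{principal}, $w=(I-\GA)^{-1}h$. The choice $z=w$ gives $\delta=0$. \done

\section{Semibounded forms and Laplacian matrices}\label{sec3}

\subsection{The angle of a form}

Let $\Ds$ be a subspace, not necessarily dense, of a real Hilbert space $H$. Let $M:\Ds\to H$ be linear, and assume that the form $a(\zeta,\zeta')=\ip{M\zeta}{\zeta'}$ satisfies
\begin{equation}\label{semi}
a(\zeta,\zeta)\geq-\tfrac12\|\zeta\|^2\qquad\forall\zeta\in\Ds.
\end{equation}
Forms and inner products are extended to complexifications so as to be linear in the first argument and antilinear in the second. The {\it numerical range}
$$W=\{a(h,h)\ |\ h\in\Ds+\ii\Ds,\ \|h\|=1\}$$
is invariant under conjugation and lies in the half-plane $\re w\geq-\frac12$. If $W$ is bounded then, by polarization, $a$ extends to a bounded form on $\overline\Ds$. Otherwise we define the {\it angle} of $a$ by
$$\theta=\limsup_{w\in W,\ |w|\to\infty}|\arg w|\ \in[0,\pi/2].$$
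We write $S_\alpha=\{\rho e^{\ii\phi}\ |\ \rho\geq0,\ |\phi|\leq\alpha\}$.

Let $V$ be the completion of $\Ds$ in the Hilbert norm $\|\zeta\|_V^2=a(\zeta,\zeta)+\|\zeta\|^2$. Let $J:V\to H$ be the continuous extension of the inclusion of $\Ds$. For $h,h'\in\Ds+\ii\Ds$,
\begin{equation}\label{sym}
a(h,h')+\overline{a(h',h)}=2\ip{h}{h'}_V-2\ip{h}{h'}.
\end{equation}

Suppose that $\theta<\pi/2$. Then for each $\theta'\in(\theta,\pi/2)$ there is a $\gamma>0$ such that
\begin{equation}\label{sector}
|\im a(h,h)|\leq\tan\theta'\left(\re a(h,h)+\gamma\|h\|^2\right).
\end{equation}
Thus $a$ extends continuously to $V$. The form of a sectorial operator is closable \cite[Theorem VI.1.27]{Kato}, which means that $J$ is injective. In this case we regard $V$ as a subspace of $H$, and \eqref{sector} holds on $V+\ii V$.

In every case we denote by $q:H\to(-\infty,\infty]$ the lower semicontinuous envelope of the quadratic form of $a$:
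$$q(\zeta)=\inf\Big\{\liminf_{k\to\infty}a(\eta_k,\eta_k)\ \Big|\ \eta_k\in\Ds,\ \eta_k\to\zeta\Big\},\qquad\inf\emptyset=\infty.$$
Let $R:{\rm Ran}\,J\to({\rm Ker}\,J)^\perp$ be the linear map that selects the preimage of least norm. If $q(\zeta)<\infty$, then a sequence realizing $q(\zeta)$ has a weak limit point in $V$, which $J$ maps to $\zeta$. Therefore
\begin{equation}\label{lift}
q(\zeta)<\infty\quad\Longrightarrow\quad\zeta\in{\rm Ran}\,J,\quad\|R\zeta\|_V^2-\|\zeta\|^2\leq q(\zeta).
\end{equation}
This construction is that of the regular part of a form, due to Simon \cite{Simon}.

\subsection{Laplacians with numerical range in a sector}

To weights $c_{jl}\geq0$, where $j,l\in\{1,\dots,N\}$ and $j\neq l$, we associate the {\it Laplacian} $L$ given by $(Lz)_j=\sum_{l\neq j}c_{jl}(z_j-z_l)$. For $\theta\in[0,\pi/2]$ we write
$$c\in\Cs_\theta\qquad\mbox{if}\qquad\ip{Lz}{z}\in S_{\pi/2-\theta}\quad\forall z\in\Cc^N.$$
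The sets $\Cs_\theta$ decrease as $\theta$ grows. The set $\Cs_{\pi/2}$ consists of the symmetric weights, for which $\ip{Lz}{z}=\frac12\sum c_{jl}|z_j-z_l|^2$. For $z\in\Cc^N$ we define the real matrix
$$G^z_{jl}=\re\big(e^{\ii\theta}z_j\bar z_l\big),$$
and we denote by ${\mathcal S}_\theta$ the convex cone of all finite sums of such matrices.

\begin{lemma}\label{matrix}
\begin{enumerate}[(i)]
\item If $c\in\Cs_\theta$, then $\sum c_{jl}(\zeta_j-\zeta_l)=0$ for any vectors $\zeta_1,\dots,\zeta_N$.
\item Let $\theta<\pi/2$ and $c\in\Cs_\theta$. If $G$ is a real matrix with $\sum G_{jl}z_j\bar z_l\in S_\theta$ for all $z\in\Cc^N$, then $\sum c_{jl}(G_{jj}-G_{jl})\geq0$.
\item If $c_{jl}\geq0$ and $\sum c_{jl}(G_{jj}-G_{jl})\geq0$ for all $G\in{\mathcal S}_\theta$, then $c\in\Cs_\theta$.
\end{enumerate}
\end{lemma}

\Proof (i) Let ${\bf 1}$ be the vector of ones. From $L{\bf1}=0$ and $L+L^\top\geq0$ we get $(L+L^\top){\bf1}=0$. Hence $L^\top{\bf1}=0$, which is the claim.

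(ii) Denote symmetric and antisymmetric parts by the subscripts $s$ and $a$. The sum equals $\tr(L^\top G)=\tr(L_sG_s)-\tr(L_aG_a)$. If $\theta=0$, then $G_a=0$ and $L_s,G_s\geq0$, so the sum is nonnegative. Otherwise put $\kappa=\tan\theta$. The Hermitian matrices $\kappa^{-1}L_s+\ii L_a$ and $\kappa G_s+\ii G_a$ are nonnegative, and the sum is the trace of their product.

(iii) For $G=G^z$ the sum is $\re(e^{-\ii\theta}\ip{Lz}{z})$. Using both $z$ and $\bar z$, we obtain
$$\sin\theta\,|\im\ip{Lz}{z}|\leq\cos\theta\,\re\ip{Lz}{z}.$$
For $\theta<\pi/2$ this is the claim. For $\theta=\pi/2$ it shows that $c$ is symmetric. \done

The next lemma says that arbitrarily small changes of the vectors $\eta_j$ can shift the matrix $a(\eta_j,\eta_l)$ by any element of ${\mathcal S}_\theta$, up to a small error.

\begin{lemma}\label{correct}
Suppose that $W$ is unbounded and $\theta$ is the angle of $a$. Given $\eta_1,\dots,\eta_N\in\Ds$, $G\in{\mathcal S}_\theta$ and $\e>0$, there exist $\eta_1',\dots,\eta_N'\in\Ds$ such that
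$$\|\eta_j'-\eta_j\|<\e,\qquad|a(\eta_j',\eta_l')-a(\eta_j,\eta_l)-G_{jl}|<\e\qquad\forall j,l.$$
\end{lemma}

\Proof Take unit vectors on which the form has values $w_k$ with $|w_k|\to\infty$ and $\arg w_k\to\theta$. Dividing them by $|w_k|^{1/2}$, we obtain $h_k\in\Ds+\ii\Ds$ with
$$\|h_k\|\to0,\qquad a(h_k,h_k)\to e^{\ii\theta},\qquad\|h_k\|_V^2\to\cos\theta.$$
The sequence $(h_k)$ tends weakly to zero in $V+\ii V$. For $\theta=\pi/2$ this is clear, and for $\theta<\pi/2$ it follows from the injectivity of $J$. For fixed $\eta\in\Ds$ we have $a(\eta,h_k)=\ip{M\eta}{h_k}\to0$, and then \eqref{sym} gives $a(h_k,\eta)\to0$. Also by \eqref{sym}, the numbers $a(h_k,\bar h_k)=\ip{h_k}{\bar h_k}_V-\ip{h_k}{\bar h_k}$ are bounded. Passing to a subsequence, we assume that they converge to some $\beta\in\Cc$.

For $z\in\Cc^N$ put $\eta_j^k=\eta_j+\sqrt2\,\re(z_jh_k)$. Then $\eta_j^k\to\eta_j$ and
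$$a(\eta_j^k,\eta_l^k)\to a(\eta_j,\eta_l)+G^z_{jl}+\re(\beta z_jz_l).$$
Fix a large $k$ and repeat the operation, starting from the vectors $\eta_j^k$ and using $\ii z$ in place of $z$. The term containing $\beta$ changes sign, while $G^{\ii z}=G^z$. The two operations together add $2G^z=G^{\sqrt2z}$, with an arbitrarily small error. Finitely many such pairs of operations add $G$. \done

\subsection{An interpolation problem}

\begin{definition}\label{attain}
Vectors $\zeta_1,\dots,\zeta_N\in H$ and real numbers $\sigma_{jl}$ $(j\neq l)$ are {\em attainable data} if for every $\e>0$ there exist $\eta_1,\dots,\eta_N\in\Ds$ such that
$$\|\eta_j-\zeta_j\|<\e\quad\forall j,\qquad a(\eta_j,\eta_j-\eta_l)<\sigma_{jl}+\e\quad\forall j\neq l.$$
\end{definition}

Adding the inequalities for $(j,l)$ and $(l,j)$ shows that attainable data satisfy
\begin{equation}\label{pair}
\sigma_{jl}+\sigma_{lj}\geq q(\zeta_j-\zeta_l)\qquad\forall j\neq l.
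\end{equation}

\begin{theorem}\label{core}
The data $\zeta_j,\sigma_{jl}$ are attainable if and only if all the $\zeta_j$ are in $\overline\Ds$ and the applicable condition below holds.
\begin{enumerate}[(a)]
\item If $W$ is bounded: $\sigma_{jl}\geq a(\zeta_j,\zeta_j-\zeta_l)$ for all $j\neq l$.
\item If $W$ is unbounded and $\theta<\pi/2$: the vectors $d_j=\zeta_j-\zeta_1$ are in $V$ and
$$\sum c_{jl}\,\sigma_{jl}\geq\sum c_{jl}\,a(d_j,d_j-d_l)\qquad\forall c\in\Cs_\theta.$$
\item If $W$ is unbounded and $\theta=\pi/2$: the inequalities \eqref{pair} hold.
\end{enumerate}
\end{theorem}

\Proof We may assume that $N\geq2$. The condition $\zeta_j\in\overline\Ds$ is clearly necessary. Case (a) follows from the continuity of $a$, and the necessity in case (c) was noted above.

{\it Step 1: necessity in case (b).} Let $\eta_j^k$ correspond to $\e=1/k$. Adding the inequalities for $(j,1)$ and $(1,j)$, we see that $\eta_j^k-\eta_1^k$ is bounded in $V$. Hence $d_j\in V$, and $e_j^k=\eta_j^k-\eta_1^k-d_j$ tends to zero, weakly in $V$ and strongly in $H$. Along a subsequence the limits $G_{jl}=\lim a(e_j^k,e_l^k)$ exist. Applying \eqref{sector} to $h=\sum z_je_j^k$, for every $\theta'\in(\theta,\pi/2)$, we find that $\sum G_{jl}z_j\bar z_l\in S_\theta$. For $c\in\Cs_\theta$, Lemma \ref{matrix}(i) gives
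\begin{align*}
\sum c_{jl}\,a(\eta_j^k,\eta_j^k-\eta_l^k)&=\sum c_{jl}\,a(d_j+e_j^k,\,d_j-d_l+e_j^k-e_l^k)\\
&\to\sum c_{jl}\,a(d_j,d_j-d_l)+\sum c_{jl}(G_{jj}-G_{jl}).
\end{align*}
The limit is at most $\sum c_{jl}\sigma_{jl}$, and the last sum is nonnegative by Lemma \ref{matrix}(ii).

{\it Step 2: a first approximation.} Assume now that $\zeta_j\in\overline\Ds$ and that the condition in (b) or (c) holds. Fix $\e>0$. We claim that there are $\eta_j\in\Ds$ with $\|\eta_j-\zeta_j\|<\e$ for which the numbers $r_{jl}=\sigma_{jl}+\e-a(\eta_j,\eta_j-\eta_l)$ satisfy
\begin{equation}\label{average}
\sum c_{jl}r_{jl}>0\qquad\forall c\in\Cs_\theta\setminus\{0\}.
\end{equation}
We take $\eta_j=\eta_0+\delta_j$, where $\eta_0\in\Ds$ is close to $\zeta_1$ in $H$, and $\delta_j\in\Ds$ is chosen as follows.

In case (b), take $\delta_j$ so close to $d_j$ in $V$ that $a(\delta_j,\delta_j-\delta_l)<a(d_j,d_j-d_l)+\e$. By Lemma \ref{matrix}(i), $\eta_0$ does not contribute to the sum in \eqref{average}, so the claim follows.

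In case (c), the vectors $R(\zeta_j-\zeta_1)$ are defined, by \eqref{pair} and \eqref{lift}. Take $\delta_j$ close to $R(\zeta_j-\zeta_1)$ in $V$. Since $R$ is linear, \eqref{lift} allows us to achieve, for all the pairs at once,
$$a(\eta_j-\eta_l,\eta_j-\eta_l)=\|\delta_j-\delta_l\|_V^2-\|\delta_j-\delta_l\|^2<q(\zeta_j-\zeta_l)+\e.$$
Hence $r_{jl}+r_{lj}>0$. This proves \eqref{average}, because the weights in $\Cs_{\pi/2}$ are symmetric.

{\it Step 3: the correction.} We show that some $G\in{\mathcal S}_\theta$ satisfies
\begin{equation}\label{strict}
G_{jj}-G_{jl}<r_{jl}\qquad\forall j\neq l.
\end{equation}
If not, the convex cone $\{(G_{jj}-G_{jl})_{j\neq l}\ |\ G\in{\mathcal S}_\theta\}$ is disjoint from the open convex set $\{s\ |\ s_{jl}<r_{jl}\ \forall j\neq l\}$ in $\R^{N(N-1)}$. By separation there is a $c\neq0$ such that
$$\sum c_{jl}s_{jl}\leq\sum c_{jl}(G_{jj}-G_{jl})$$
for all such $s$ and $G$. The left side is bounded above, hence $c_{jl}\geq0$. The right side is bounded below on a cone, hence it is nonnegative, and $c\in\Cs_\theta$ by Lemma \ref{matrix}(iii). Taking $G=0$ and $s\to r$ gives $\sum c_{jl}r_{jl}\leq0$, which contradicts \eqref{average}.

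Finally, apply Lemma \ref{correct} to the vectors $\eta_j$ and to $G$ from \eqref{strict}, with a sufficiently small error. The resulting vectors $\eta_j'$ are as required in Definition \ref{attain}. \done

\section{Incrementally scattering passive systems and their graphs}\label{sec4}

We fix separable real Hilbert spaces $U,X,Y$, with $X\neq\{0\}$. For brevity, a {\it passive system} is an incrementally scattering passive well-posed system in the sense of \cite[Sect.~5]{SFW}, with input space $U$ and output space $Y$, whose state space is a nonempty closed and convex subset of $X$.

The Lax--Phillips semigroup of a passive system $\Sigma'$ acts on triples (past output, state, future input). It is determined by a maximal dissipative operator $\GA$ on $L^2((-\infty,0];Y)\times X\times L^2([0,\infty);U)$. The local representation in \cite[Theorem 5.3 and the formulas after it]{SFW} can be stated as follows. There is a set $\Gs(\Sigma')\subset X\times U\times Y\times X$ such that the graph of $\GA$ consists of the pairs
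\begin{equation}\label{LP}
\big(({\bf y},x,{\bf u}),\,({\bf y}',v,{\bf u}')\big)\quad\mbox{with}\quad{\bf y},{\bf u}\in\Hs^1,\quad(x,{\bf u}(0),{\bf y}(0),v)\in\Gs(\Sigma').
\end{equation}
We call $\Gs(\Sigma')$ the {\it graph} of $\Sigma'$. It is closed. Its points $p=(x,u,y,v)$ list a state, an input value, an output value and a velocity. The dissipativity of $\GA$ means that any two of these points satisfy
\begin{equation}\label{diss}
2\ip{v_1-v_2}{x_1-x_2}\leq\|u_1-u_2\|^2-\|y_1-y_2\|^2.
\end{equation}
Since $(0,h,2e^{-t}u)$ is in the range of $I-\GA$, and the only $\Hs^1$ solution of ${\bf u}-{\bf u}'=2e^{-t}u$ is $e^{-t}u$, we also have
\begin{equation}\label{minty}
\forall h\in X,\ u\in U\quad\exists\,(x,u,y,v)\in\Gs(\Sigma')\quad\mbox{with}\quad x-v=h.
\end{equation}

\begin{definition}
Passive systems $\Sigma_k$ {\em converge} to a passive system $\Sigma'$ if every $p\in\Gs(\Sigma')$ is the limit of a sequence $p^k\in\Gs(\Sigma_k)$.
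\end{definition}

\begin{proposition}\label{traj}
Suppose that $\Sigma_k\to\Sigma'$. Then every initial state of $\Sigma'$ is a limit of initial states of $\Sigma_k$. For any such initial states and any input in $L^2([0,\infty);U)$, the state trajectories converge uniformly on $[0,\tau]$ and the outputs converge in $L^2([0,\tau];Y)$, for every $\tau>0$. If the state space of $\Sigma'$ is $X$, then these properties imply that $\Sigma_k\to\Sigma'$.
\end{proposition}

\Proof By Theorem \ref{TK}, it is enough to show that $\Sigma_k\to\Sigma'$ is equivalent to $\GA_k\to\GA$. If pairs as in \eqref{LP} converge, then the functions in them converge in $\Hs^1$, and so their values at zero converge. Conversely, take a pair as in \eqref{LP} and points $(x^k,u^k,y^k,v^k)\in\Gs(\Sigma_k)$ that tend to $(x,{\bf u}(0),{\bf y}(0),v)$. Adding $e^{-t}(u^k-{\bf u}(0))$ to ${\bf u}$ and $e^t(y^k-{\bf y}(0))$ to ${\bf y}$ gives the approximating pairs. \done

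\section{Limits of the projected systems associated with a linear system}\label{sec5}

From now on $\Sigma$ is a linear scattering passive system with state space $X$. Thus $\Gs(\Sigma)$ is a subspace, on which $y$ and $v$ are determined by $x$ and $u$.

Often only a part of the state can be constrained. We therefore fix a closed subspace $X_c\subset X$, with orthogonal projection $P$. A set $K\subset X$ is {\it admissible} if it is closed and convex, has nonempty interior and satisfies $K+X_c^\perp=K$. In this case $N_K(x)\subset X_c$. By \cite[Theorems 3.3 and 6.1]{SFW}, $\Sigma^K$ is a passive system with
$$\Gs(\Sigma^K)=\{(x,u,y,v-n)\ |\ (x,u,y,v)\in\Gs(\Sigma),\ x\in K,\ n\in N_K(x)\}.$$
A passive system is called a {\it projected limit} of $\Sigma$ if it is the limit of a sequence $\Sigma^{K_k}$ with admissible sets $K_k$.

Put $H=X\times U\times Y\times X_c^\perp$. For arbitrary points $p=(x,u,y,v)$ and $p'=(x',u',y',v')$ define
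$$\zeta(p)=(x,u,y,(I-P)v)\in H,\qquad\sigma(p,p')=\ip{Pv}{x'-x}.$$
Thus $\zeta(p)$ is the part of $p$ that is not affected by subtracting a normal vector from $v$. The map $\zeta$ is injective on $\Gs(\Sigma)$. We apply Section \ref{sec3} with
$$\Ds=\zeta(\Gs(\Sigma)),\qquad M\zeta(p)=(-Pv,0,0,0).$$
For $p,p'\in\Gs(\Sigma)$ we then have
\begin{equation}\label{form}
a(\zeta(p),\zeta(p'))=-\ip{Pv}{x'},\qquad\sigma(p,p')=a(\zeta(p),\zeta(p)-\zeta(p')).
\end{equation}
The assumption \eqref{semi} holds because, by \eqref{diss},
\begin{equation}\label{lower}
-\ip{Pv}{x}\geq\tfrac12\big(\|y\|^2-\|u\|^2\big)+\ip{(I-P)v}{x}\geq-\tfrac12\|\zeta(p)\|^2.
\end{equation}
Below, $W,\theta,V$ and $q$ refer to this form.

\begin{theorem}\label{main}
Let $X_0$ be a dense subspace of $X_c$. For a passive system $\Sigma'$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\Sigma'$ is a projected limit of $\Sigma$.
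\item $\Sigma^{K_k}\to\Sigma'$ for some admissible sets $K_k$, each defined by finitely many scalar constraints $\ip{x}{\varphi}\leq w$ with $\varphi\in X_0$ and $w\in\R$.
\item For every finite family $p_1,\dots,p_N\in\Gs(\Sigma')$, the vectors $\zeta_j=\zeta(p_j)$ are in $\overline\Ds$ and the applicable condition below holds.
\begin{enumerate}[(a)]
\item If $W$ is bounded: for all $j,l$,
$$\ip{Pv_j}{x_l-x_j}\geq a(\zeta_j,\zeta_j-\zeta_l).$$
\item If $W$ is unbounded and $\theta<\pi/2$: all the differences $\zeta_j-\zeta_l$ are in $V$ and, for all $c\in\Cs_\theta$,
$$\sum c_{jl}\ip{Pv_j}{x_l-x_j}\geq\sum c_{jl}\,a(\zeta_j-\zeta_1,\zeta_j-\zeta_l).$$
\item If $W$ is unbounded and $\theta=\pi/2$: for all $j,l$,
$$\ip{P(v_j-v_l)}{x_j-x_l}\leq-q(\zeta_j-\zeta_l).$$
\end{enumerate}
\end{enumerate}
\end{theorem}

\Proof By Theorem \ref{core}, (iii) says that the data $\zeta(p_j)$, $\sigma(p_j,p_l)$ are attainable for every finite family in $\Gs(\Sigma')$. Clearly (ii) implies (i).

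Assume (i). Then $p_j$ is a limit of points $(x_j^k,u_j^k,y_j^k,v_j^k-n_j^k)$, where $p_j^k=(x_j^k,u_j^k,y_j^k,v_j^k)\in\Gs(\Sigma)$, $x_j^k\in K_k$ and $n_j^k\in N_{K_k}(x_j^k)\subset X_c$. Hence $\zeta(p_j^k)\to\zeta(p_j)$ and
$$\sigma(p_j,p_l)=\lim_{k\to\infty}\big[\sigma(p_j^k,p_l^k)+\ip{n_j^k}{x_j^k-x_l^k}\big]\geq\limsup_{k\to\infty}\sigma(p_j^k,p_l^k).$$
By \eqref{form} the data are attainable, so (iii) holds.

Assume (iii), and fix $p_1,\dots,p_N\in\Gs(\Sigma')$ and $\e>0$. For any $\delta>0$, attainability gives points $\tilde p_j=(\tilde x_j,\tilde u_j,\tilde y_j,\tilde v_j)\in\Gs(\Sigma)$ such that
$$\|\zeta(\tilde p_j)-\zeta(p_j)\|<\delta,\qquad\sigma(\tilde p_j,\tilde p_l)<\sigma(p_j,p_l)+\delta.$$
It follows that
$$\ip{P(\tilde v_j-v_j)}{\tilde x_l-\tilde x_j}=\sigma(\tilde p_j,\tilde p_l)-\ip{Pv_j}{\tilde x_l-\tilde x_j}<\delta(1+2\|v_j\|).$$
Choose first $\delta$ small enough, and then $\varphi_j\in X_0$ close enough to $P(\tilde v_j-v_j)$. Then the points $\hat p_j=(\tilde x_j,\tilde u_j,\tilde y_j,\tilde v_j-\varphi_j)$ satisfy
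$$\|\hat p_j-p_j\|<\e,\qquad\ip{\varphi_j}{\tilde x_l-\tilde x_j}<\e\qquad\forall j,l.$$
The set
$$K=\{x\in X\ |\ \ip{\varphi_j}{x-\tilde x_j}\leq\e,\ \ j=1,\dots,N\}$$
contains every $\tilde x_l$ in its interior, so it is admissible.

We show that $\hat p_j$ is close to $\Gs(\Sigma^K)$. By \eqref{minty} there is a point $p=(x,\tilde u_j,y,v-n)\in\Gs(\Sigma^K)$, where $(x,\tilde u_j,y,v)\in\Gs(\Sigma)$ and $n\in N_K(x)$, such that
$$x-\tilde x_j=(v-n)-(\tilde v_j-\varphi_j).$$
Take the inner product with $x-\tilde x_j$. Using \eqref{diss} for $\Sigma$ and the fact that $x,\tilde x_j\in K$, we get
\begin{align*}
\|x-\tilde x_j\|^2&=\ip{v-\tilde v_j}{x-\tilde x_j}-\ip{n}{x-\tilde x_j}+\ip{\varphi_j}{x-\tilde x_j}\\
&\leq-\tfrac12\|y-\tilde y_j\|^2+\e.
\end{align*}
Hence $\|p-\hat p_j\|^2=2\|x-\tilde x_j\|^2+\|y-\tilde y_j\|^2\leq2\e$. Thus each $p_j$ is within $\e+\sqrt{2\e}$ of $\Gs(\Sigma^K)$.

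Now take a dense sequence in $\Gs(\Sigma')$, and let $K_k$ be the set constructed for its first $k$ terms, with $\e=1/k$. The distance from any point of $\Gs(\Sigma')$ to $\Gs(\Sigma^{K_k})$ tends to zero, which proves (ii). \done

\begin{remark}\rm
If $\dim X_c=\infty$, then the $\varphi_j$ may be chosen linearly independent. We may also impose lower bounds on $\ip{x}{\varphi_j}$ that all the $\tilde x_l$ satisfy strictly, without affecting the proof. Thus the interval constraints of \cite[Sect.~4.2]{SFW} already produce all the limits. The proof gives no estimate of the number of constraints needed for a given accuracy.
\end{remark}

\begin{remark}\rm
In case (a), the functional $\zeta'\mapsto-\ip{Pv}{x'}-a(\zeta(p),\zeta')$ on $\overline\Ds$, where $x'$ is the first component of $\zeta'$, is the residual of $p$ in the weak form of the equations of $\Sigma$. Condition (a) says that it is normal, at $\zeta(p)$, to the closed convex hull of $\zeta(\Gs(\Sigma'))$. In this sense the limit is again of projected type, with a constraint on $\zeta$ in place of $x$.
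\end{remark}

If $X_c=X$, then $H=X\times U\times Y$ and $\Ds$ is the graph of $[C\&D]$. We can now decide when the projected limits exhaust all the passive systems.

\begin{corollary}\label{universal}
Let $X_c=X$ and $Y\neq\{0\}$.
\begin{enumerate}[(i)]
\item If $q$ is finite on all of $H$, then $W$ is unbounded and $\theta=\pi/2$.
\item Every passive system is a projected limit of $\Sigma$ if and only if
\begin{equation}\label{lossless}
q(x,u,y)=\tfrac12\big(\|y\|^2-\|u\|^2\big)\qquad\forall(x,u,y)\in H.
\end{equation}
If $\Sigma$ is energy preserving, that is, if $2\ip{v}{x}=\|u\|^2-\|y\|^2$ on $\Gs(\Sigma)$, then \eqref{lossless} holds if and only if $\Ds$ is dense in $H$.
\end{enumerate}
\end{corollary}

\Proof (i) The assumption implies that $\Ds$ is dense. If $W$ were bounded, then $M$ would be bounded. Since $\Gs(\Sigma)$ is closed, we would have $\Ds=H$. This is impossible, because $y$ is determined by $x$ and $u$. If $\theta<\pi/2$, then $J$ is bijective by \eqref{lift}. By the open mapping theorem the norms of $V$ and $H$ are equivalent, so that $W$ is bounded, a contradiction.

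(ii) If \eqref{lossless} holds, then we are in case (c) of Theorem \ref{main}, and the condition there is \eqref{diss}. Conversely, suppose that every passive system is a projected limit. Given $(x_0,u_0,y_0)\in H$ with $x_0\neq0$, choose bounded operators $B_0,C_0$ with $B_0^*x_0=u_0$ and $C_0x_0=y_0$. The linear system
$$\dot x=-\tfrac12(B_0B_0^*+C_0^*C_0)x+B_0u,\qquad y=C_0x$$
satisfies $2\ip{\dot x}{x}=\|u\|^2-\|y\|^2-\|u-B_0^*x\|^2$, so it is passive. Its graph contains $0$ and a point $(x_0,u_0,y_0,v_0)$. The corresponding data are attainable, and \eqref{pair} gives
$$q(x_0,u_0,y_0)\leq-\ip{v_0}{x_0}=\tfrac12\big(\|y_0\|^2-\|u_0\|^2\big).$$
By lower semicontinuity this bound on $q$ holds also for $x_0=0$. The opposite inequality follows from \eqref{lower}. The last statement follows from the definition of $q$. \done

\section{Damping terms produced by constraints}\label{sec6}

Let $\Ms:X\to X$ be continuous and monotone, hence maximal monotone. We call such a map a {\it damping term}. By \cite[Theorem 6.3]{SWT}, there is a passive system $\Sigma^\Ms$ with state space $X$ and with the graph
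$$\{(x,u,y,v-\Ms(x))\ |\ (x,u,y,v)\in\Gs(\Sigma)\}.$$

\begin{definition}
The damping term $\Ms$ is {\em of class} $\theta\in[0,\pi/2]$ if \eqref{class} holds for all $N$, all $x_1,\dots,x_N\in X$ and all $c\in\Cs_\theta$.
\end{definition}

\begin{theorem}\label{damping}
Let $\Ms$ be a damping term with values in $X_c$. If $W$ is bounded, then $\Sigma^\Ms$ is a projected limit of $\Sigma$ if and only if $\Ms=0$. If $W$ is unbounded, with angle $\theta$, then $\Sigma^\Ms$ is a projected limit of $\Sigma$ if and only if $\Ms$ is of class $\theta$.
\end{theorem}

\Proof For $p_j\in\Gs(\Sigma^\Ms)$ we have $\zeta_j=\zeta(p_j)\in\Ds$ and
$$\sigma(p_j,p_l)=a(\zeta_j,\zeta_j-\zeta_l)+\ip{\Ms(x_j)}{x_j-x_l}.$$
The states $x_j$ range over a dense subspace of $X$. By continuity, condition (a) of Theorem \ref{main} says that $\ip{\Ms(x_1)}{x_1-x_2}\geq0$ for all $x_1,x_2\in X$, that is, $\Ms=0$. By Lemma \ref{matrix}(i) and continuity, condition (b) says that $\Ms$ is of class $\theta$. Condition (c) holds for every $\Ms$, since $q(\zeta)\leq a(\zeta,\zeta)$ on $\Ds$. Finally, every $\Ms$ is of class $\pi/2$, because the weights in $\Cs_{\pi/2}$ are symmetric. \done

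Every angle occurs. Regard $X=X_c=U=Y=L^2([0,\pi];\Cc)$ as a real space and consider, with Dirichlet boundary conditions, the scattering passive system
$$\dot x=e^{\ii\theta}\frac{\partial^2x}{\partial\xi^2}-\frac12x+u,\qquad y=u-x.$$
Its form is a bounded perturbation of the form of $-e^{\ii\theta}\partial^2/\partial\xi^2$. The complexification of this operator is normal, with the eigenvalues $n^2e^{\pm\ii\theta}$. Hence the angle is $\theta$.

\begin{proposition}\label{classes}
\begin{enumerate}[(i)]
\item A damping term is of class $0$ if and only if it is the gradient of a convex function. If it is of class $\pi/N$, where $N\geq3$, then it is $N$-cyclically monotone.
\item A linear damping term is of class $\theta$ if and only if the numerical range of its complexification lies in $S_\theta$. In particular, if $\dim X\geq2$, then the classes increase strictly with $\theta$.
\item For every $\theta\in(0,\pi/2)$ there is a polynomial damping term on $\R^2$ which is not of class $\theta$, although its derivative at every point is of class $\theta$.
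\end{enumerate}
\end{proposition}

\Proof We first construct some weights. Let $N\geq3$ and $\omega=e^{2\pi\ii/N}$. With indices modulo $N$, put $c_{j,j+1}=s$ and $c_{j,j-1}=1-s$, the other weights being zero. The Laplacian is normal, with the eigenvalues
$$1-\cos\phi-\ii(2s-1)\sin\phi,\qquad\phi=2\pi m/N,\quad m=0,\dots,N-1.$$
Given $\theta'\in[\pi/N,\pi/2)$, choose $s\in[\frac12,1]$ with $(2s-1)\cot(\pi/N)=\cot\theta'$. Then $c\in\Cs_{\theta'}$, and the eigenvalue $\lambda$ of the eigenvector $(\omega^j)$ has $\arg\lambda=\theta'-\pi/2$.

(i) For $\theta'=\pi/N$ we have $s=1$, and \eqref{class} is the definition of $N$-cyclic monotonicity. Thus a map of class $0$ is cyclically monotone. By Rockafellar's theorem \cite{Rock} and continuity, it is the gradient of a convex function. Conversely, if $\Ms=\nabla\Phi$ with $\Phi$ convex, then the sum in \eqref{class} is at least $\sum c_{jl}(\Phi(x_j)-\Phi(x_l))$. This vanishes by Lemma \ref{matrix}(i).

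(ii) We may assume that $\theta<\pi/2$. For the sufficiency, apply Lemma \ref{matrix}(ii) to $G_{jl}=\ip{\Ms x_j}{x_l}$. For the necessity, take $\theta'\in(\theta,\pi/2)$, $N\geq\pi/\theta'$ and the weights constructed above. For $z\in X+\ii X$ and $x_j=\re(\omega^jz)$, the sum in \eqref{class} equals $\frac N2\re(\bar\lambda\ip{\Ms z}{z})$. Using both $z$ and $\bar z$, we get $\ip{\Ms z}{z}\in S_{\theta'}$. Now let $\theta'\to\theta$. The rotations of a plane, extended by zero, show that the classes are distinct.

(iii) Identify $\R^2$ with $\Cc$, take $N\geq\pi/\theta$ and define
$$\Ms(z)=e^{\ii\theta}z-\bar z^{N-1}+\gamma|z|^{2N-4}z,\qquad\gamma=\frac{(N-1)^2}{2\cos\theta}.$$
Let $F$ be the real $2\times2$ Jacobian at $z$, and put $\rho=|z|^{N-2}$. The antisymmetric part $F_a$ is $\sin\theta$ times the rotation by $\pi/2$. The symmetric part $F_s$ is bounded below by a symmetric matrix with the eigenvalues $\cos\theta+\gamma\rho^2\pm(N-1)\rho$. Their product is $\cos^2\theta+\gamma^2\rho^4$. Hence $F_s>0$, so that $\Ms$ is monotone, and $\det F_s\geq\cos^2\theta$. The Hermitian matrices $\tan\theta\,F_s\pm\ii F_a$ have positive trace and the determinant $\tan^2\theta\det F_s-\sin^2\theta\geq0$. By (ii), $F$ is of class $\theta$.

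Now take the weights above with $\theta'=\theta$, and $x_j=t\omega^j$ with $t>0$. Then $\Ms(x_j)=\omega^j(e^{\ii\theta}t-t^{N-1}+\gamma t^{2N-3})$. Since $\re(\bar\lambda e^{\ii\theta})=0$, the sum in \eqref{class} equals $N(\gamma t^{2N-2}-t^N)\re\lambda$. This is negative for small $t$. \done

For a $C^1$ map, being a convex gradient and being monotone can both be checked on the derivative at each point. Part (iii) shows that the corresponding test fails at every intermediate angle.

\section{Limits of a constrained vibrating string}\label{sec7}

Let $\Sigma$ be the string of \cite[Sect.~7]{SFW}, which is fixed at $\xi=\pi$ and driven at $\xi=0$. Here $U=Y=\R$ and $X=\Hs^1_r(0,\pi)\times L^2[0,\pi]$, where $\Hs^1_r$ consists of the $\Hs^1$ functions that vanish at $\pi$. The state $x=(f,g)$ consists of the displacement and the velocity, and $\|x\|^2=\int_0^\pi(|f'|^2+|g|^2)\dd\xi$. The graph $\Gs(\Sigma)$ is given by $f\in\Hs^2\cap\Hs^1_r$, $g\in\Hs^1_r$ and
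$$v=(g,f''),\qquad u=\frac{-f'(0)+b^2g(0)}{\sqrt2\,b},\qquad y=\frac{-f'(0)-b^2g(0)}{\sqrt2\,b},$$
where $b\neq0$ is a constant.

\begin{theorem}\label{string}
\begin{enumerate}[(i)]
\item If $X_c=X$, then every passive system is a limit of strings $\Sigma^{K_k}$, each subject to finitely many scalar constraints.
\item If only the displacement is constrained, that is, $X_c=\Hs^1_r(0,\pi)\times\{0\}$, then $W$ is bounded. In this case $\Sigma^\Ms$ is not a projected limit for any damping term $\Ms\neq0$.
\end{enumerate}
\end{theorem}

\Proof (i) Integration by parts gives $2\ip{v}{x}=-2f'(0)g(0)=u^2-y^2$, so $\Sigma$ is energy preserving. Let $\chi$ be smooth, with $\chi(0)=\chi'(0)=1$ and $\chi(\xi)=0$ for $\xi\geq1$. Adding fixed multiples of $k^{-1}\chi(k\xi)$ to $f$ and of $\chi(k\xi)$ to $g$, we can change $(u,y)$ by any prescribed amount, while the change of $x$ is $O(k^{-1/2})$. Hence $\Ds$ is dense in $X\times\R^2$. Now apply Corollary \ref{universal} and Theorem \ref{main}.

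(ii) Here $\zeta=(f,g,u,y,f'')$, with the last component measured in $L^2$, and
$$a(\zeta_1,\zeta_2)=-\int_0^\pi g_1'f_2'\,\dd\xi=\int_0^\pi g_1f_2''\,\dd\xi-\tfrac12(u_1-y_1)(u_2+y_2).$$
This form is bounded. On $\overline\Ds$ the last component is still the second derivative of the first. Hence, if $\Sigma^\Ms$ is a projected limit, then $(I-P)\Ms$ vanishes on a dense set, and so everywhere. Theorem \ref{damping} gives $\Ms=0$. \done

Every separable real Hilbert space embeds isometrically in $X$. Thus (i) applies to any incrementally scattering passive system with scalar input and output and a separable state space, whether it is finite or infinite dimensional. By Proposition \ref{traj}, one sequence of constraint sets reproduces in the limit its state trajectories and outputs, for all initial states and inputs. The contrast with (ii) shows that it matters which functionals of the state may be constrained.

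\section{Limits of constrained Maxwell's equations on a cylinder}\label{sec8}

Let $\Sigma$ be the unconstrained model of the fault current limiter in \cite[Sect.~8]{SFW}, which is based on \cite{WS}. The domain is a cylinder $\Omega$, and the input and the output act on an open part $\Gamma_1$ of its boundary. The constants $\mu,\e>0$ are the permeability and the permittivity, and $g\in L^\infty(\Omega)$, $g\geq0$, is the (time-invariant) conductivity. The state is $x=(\mu\HH,\e\EE)$, with $\|x\|^2=\int_\Omega(\mu|\HH|^2+\e|\EE|^2)\dd\xi$. The space $U=Y$ consists of the tangential $L^2$ fields on $\Gamma_1$, with the weight $1/r$, where $r>0$ and $r,r^{-1}\in L^\infty(\Gamma_1)$.

Denote the outward normal by $\nu$ and the tangential trace by $\pi_\tau$. The graph $\Gs(\Sigma)$ is given by
$$v=\bbm{-\rot\EE\\ \rot\HH-g\EE},\qquad u=\frac{r\,\nu\times\HH+\pi_\tau\EE}{\sqrt2},\qquad y=\frac{r\,\nu\times\HH-\pi_\tau\EE}{\sqrt2}.$$
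Here $\HH,\EE,\rot\HH,\rot\EE$ and the two traces on $\Gamma_1$ are in $L^2$, and $\pi_\tau\EE=0$ on the rest of the boundary.

\begin{theorem}\label{maxwell}
\begin{enumerate}[(i)]
\item If $X_c=X$, then a passive system is a projected limit of $\Sigma$ if and only if any two points of its graph satisfy
$$2\ip{v_1-v_2}{x_1-x_2}\leq\|u_1-u_2\|^2-\|y_1-y_2\|^2-2\int_\Omega g|\EE_1-\EE_2|^2\dd\xi,$$
where $x_j=(\mu\HH_j,\e\EE_j)$.
\item If only the magnetic field is constrained, that is, $X_c=L^2(\Omega;\R^3)\times\{0\}$, then $W$ is bounded. In this case $\Sigma^\Ms$ is not a projected limit for any damping term $\Ms\neq0$.
\end{enumerate}
\end{theorem}

\Proof The admissible fields $\HH$ and $\EE$ can be chosen independently of each other, and they do not depend on $g$. They satisfy Green's formula
\begin{equation}\label{green}
\ip{\rot\HH}{\EE}_{L^2}-\ip{\rot\EE}{\HH}_{L^2}=\ip{r\,\nu\times\HH}{\pi_\tau\EE}_U.
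\end{equation}
Indeed, the scattering passivity of the system with $g=0$ gives ``$\leq$'', and replacing $\HH$ with $-\HH$ gives equality.

(i) By \eqref{green}, for $\zeta=(x,u,y)\in\Ds$,
\begin{equation}\label{joule}
a(\zeta,\zeta)=\tfrac12\big(\|y\|^2-\|u\|^2\big)+\int_\Omega g|\EE|^2\dd\xi.
\end{equation}
We check that $\Ds$ is dense. Smooth fields with compact support in $\Omega$ show that $\overline\Ds$ contains $X\times\{0\}\times\{0\}$. Let $\psi$ be a smooth tangential field with compact support in the smooth part of $\Gamma_1$. Such fields are dense in $U$. By a cut-off near the boundary, $\psi$ has smooth extensions to $\overline\Omega$ that vanish on the rest of the boundary and have arbitrarily small $L^2$ norm. Using these extensions as $\EE$, and then as $\HH$, we find that $\overline\Ds$ contains $(0,\psi,\psi)$ and $(0,r\nu\times\psi,-r\nu\times\psi)$. The map $\psi\mapsto r\nu\times\psi$ is an isomorphism of $U$, hence $\overline\Ds=H$.

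The right side of \eqref{joule} is continuous on $H$, so it equals $q$. By Corollary \ref{universal}(i) we have $\theta=\pi/2$, and the claim is case (c) of Theorem \ref{main}.

(ii) Now the last component of $\zeta$ is $\rot\HH-g\EE$, so that $\|\rot\HH\|_{L^2}$ is bounded by a multiple of $\|\zeta\|$. By \eqref{green},
$$a(\zeta_1,\zeta_2)=\ip{\rot\EE_1}{\HH_2}_{L^2}=\ip{\EE_1}{\rot\HH_2}_{L^2}-\tfrac12\ip{u_1-y_1}{u_2+y_2}_U,$$
which is bounded. On $\overline\Ds$ the last component is still $\rot\HH-g\EE$, in the sense of distributions. We conclude as in Theorem \ref{string}(ii). \done

Part (i) says that, apart from passivity, the only feature of Maxwell's equations that survives arbitrary constraints is the Joule loss, as a lower bound for the incremental dissipation. The average current used in \cite{SFW} is a functional of $\HH$, so that model falls under (ii). However many such averages are restricted, and however the averaging regions shrink, any limit system keeps Amp\`ere's law and satisfies condition (a) of Theorem \ref{main}.

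\end{document}
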